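\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title{\bf Pay-to-bid auctions without symmetry:\\ rents, revenue, and re-entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Kakhbod's pay-to-bid auction, in which every bid costs a fee and the object goes to the first player who bids alone. For identical bidders with constant absolute risk-loving utility, he showed that exactly one subgame perfect equilibrium (SPE) has all remaining bidders bid with a common probability after every history. We drop both the symmetry and the functional form. Bidders may have different values and different strictly increasing utilities, subject to a uniform bound on the disutility of a fee that every convex utility satisfies. With or without re-entry, an SPE leaves no rent to anyone in any subgame if and only if it is \emph{contested}: no round has exactly one sure bidder, and the chance of meeting a rival bid is bounded away from zero. We list all such equilibria in closed form. At most one has full participation, and Kakhbod's theorem is a special case.

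We then consider all equilibria. Suppose the Arrow--Pratt coefficients are bounded and the fee tends to zero. With re-entry and at least three bidders, the SPE payoffs converge to the payoffs of all lotteries over the object. Without re-entry, they converge to those of the lotteries that exclude some bidder. For heterogeneous bidders who are risk neutral or have constant absolute risk-loving utility, we find the exact interval of equilibrium revenues. For three or more identical bidders of this kind, re-entry admits equilibria that are invariant under relabeling and whose fee revenue vanishes with the fee.

\medskip
\noindent\textbf{Keywords:} Pay-to-bid auctions, war of attrition, asymmetric equilibria, risk attitudes, re-entry.

\noindent\textbf{JEL Classification:} C72, C73, D44
\end{abstract}

\section{Introduction}

In a pay-to-bid auction the seller charges for each bid, successful or not. A bidder pays a small fee in the hope that nobody will oppose her, and the seller collects fees for as long as that hope is disappointed. The format is a relative of the all-pay auction \cite{baye,siegel} and of the war of attrition \cite{hww}. It differs from the latter in that a player who stays silent for a round may be allowed to come back.

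Kakhbod \cite{k13,k15} proposed a tractable version. In each round the players decide simultaneously whether to pay a fee $c$. A player who is alone in paying buys the object, worth $v$, at a fixed price $s$. The main result of \cite{k15}, its Theorem~1, concerns identical bidders with a constant absolute risk-loving (CARL) utility $u$. It says that there is a unique symmetric subgame perfect equilibrium (SPE). In it, every bidder's continuation utility equals the utility of her current wealth, and each of the $n_t$ bidders present in round $t$ bids with probability
\begin{equation}\label{eq:K}
1-\left(\frac{u(c)}{u(v-s)}\right)^{1/(n_t-1)}.
\end{equation}

\subsection{Symmetry and risk attitudes}

That result rests on two restrictions. The first is the exponential form of $u$, which makes past fees irrelevant to current choices. Under other utilities, bidders who start out identical become different as soon as they have paid different amounts. The second is \emph{strong symmetry}: the bidders must use a common probability after every history, even a history in which they have acted differently. Asymmetric equilibria are explicitly left aside in \cite{k15}. This leaves three questions. What forces the rents to zero? What else can happen in equilibrium? Does re-entry affect the answer?

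\subsection{Contribution of the paper}

We let values and utilities differ across bidders. Utilities are strictly increasing and satisfy one bound (Assumption~\ref{as:u}), which holds for all convex utilities and for all utilities whose absolute risk aversion is bounded above.

Theorem~\ref{th:main} replaces symmetry by a condition that is necessary as well as sufficient. An SPE gives zero rents in every subgame exactly when it is \emph{contested}, meaning that no round has exactly one sure bidder and that the probability of being opposed is bounded away from zero. The theorem gives all these equilibria explicitly. In the setting of \cite{k15}, it follows that \eqref{eq:K} is the only SPE, symmetric or not, whose bidding probabilities stay in some interval $[\varepsilon,1)$ with $\varepsilon>0$. For identical bidders without re-entry, existence and uniqueness of the symmetric SPE extend to every utility in our class. With re-entry and at least three bidders, we determine exactly when they extend.

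Theorem~\ref{th:rev} covers heterogeneous bidders who are CARL or risk neutral. It finds the exact set of expected revenues over all Nash equilibria, which is the same with and without re-entry. For identical bidders, its largest element is the revenue of \eqref{eq:K}.

Theorem~\ref{th:all} describes the payoffs of all SPE in our class of utilities. The description is exact for two bidders. For more bidders it is exact up to an explicit error, which is of order $c$ when the Arrow--Pratt coefficients are bounded. Without re-entry, some remaining bidder has zero rent at every history of every SPE. With re-entry and three or more bidders, this constraint disappears when the error is small.

Finally, Theorem~\ref{th:anon} takes identical CARL or risk neutral bidders and the ordinary notion of symmetry, invariance under relabeling. Uniqueness survives without re-entry. It fails with re-entry and three or more bidders, and the seller's fee revenue can then tend to zero with the fee. This is a cost of re-entry, to be weighed against the practical benefit identified in \cite{k15}.

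\subsection{Organization of the paper}

Section~\ref{sec:model} sets out the game and Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:prop} states the results, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{The Model}\label{sec:model}

There are $n\ge2$ bidders and information is complete. Bidder $i$ values the object at $v_i$. The sale price is $s$, the bid fee is $c>0$, and we assume $W_i:=v_i-s>c$. In each round the \emph{eligible} bidders simultaneously bid or abstain, and all choices are observed. Every bid costs $c$. If there is exactly one bid, its author wins and pays $s$. If there are two or more, the auction continues.

\begin{Assumption}[Empty rounds]\label{as:empty}
A round without bids is replayed at no cost by the same eligible bidders. It is recorded in the history, so strategies may depend on it.\footnote{Empty rounds also enter the histories in the appendix of \cite{k15}. Several of our constructions use this.}
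\end{Assumption}

We treat the two scenarios of \cite{k15}.
\begin{itemize}
\item[(i)] \emph{With re-entry}, every bidder is always eligible.
\item[(ii)] \emph{Without re-entry}, a bidder is eligible if she has bid in every nonempty round so far.
\end{itemize}
A history is \emph{terminal} if somebody has won, and \emph{open} otherwise. At least two bidders are eligible at every open history. For $n=2$ the scenarios coincide.

Bidder $i$ has a strictly increasing utility $u_i:\mathbb R\to\mathbb R$ over her net gain; her initial wealth is absorbed in $u_i$. If she bids $N_i$ times in all, her payoff is $u_i(W_i-N_ic)$ when she wins and $u_i(-N_ic)$ otherwise. For $N_i=\infty$ the latter is the limit of $u_i$ at $-\infty$, which may be $-\infty$. There is no discounting and no public randomization. Bidders are \emph{identical} if they have the same $v_i$ and $u_i$, in which case we drop subscripts.

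A strategy specifies a bidding probability $p_i(h)$ at each open history $h$, with $p_i(h)=0$ if $i$ is ineligible. We write
\[
Q_i(h)=\prod_{j\ne i}\bigl(1-p_j(h)\bigr)
\]
for the probability that no rival of $i$ bids.

\section{Related work}\label{sec:rel}

The game, the equilibrium \eqref{eq:K}, and its revenue under re-entry are due to Kakhbod \cite{k13,k15}. Our proofs do not rely on those results.

Most work on pay-to-bid auctions uses a different model, in which one bidder becomes the leader and wins if nobody bids after her. In that model, Hinnosaar \cite{hin} characterizes the symmetric Markov perfect equilibria, Augenblick \cite{aug} studies sunk costs, and Platt, Price and Tappen \cite{ppt} study risk preferences. Byers, Mitzenmacher and Zervas \cite{bmz} and Nanney \cite{nan} introduce asymmetries among the bidders. The break-even condition for a bid is standard in this literature. So is the computation of revenue by charging each bid its chance of winning \cite{aug,bmz}, which we use in the form of an inequality.

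In the war of attrition, Hendricks, Weiss and Wilson \cite{hww} characterize the two-player equilibria in continuous time. Equilibria in which two players take turns randomizing are familiar in discrete time \cite{hw}. The two-bidder case of Theorem~\ref{th:all} is an analogue of this classical theory. The closest counterpart of Corollary~\ref{co:unique} is due to Wang \cite{wang}. For heterogeneous players competing for one prize in continuous time, he finds a zero-payoff equilibrium that, when it exists, is unique among those with atomless, full-support strategies. Our setting has wealth effects and possible re-entry, and Theorem~\ref{th:main} characterizes zero rents without a full-support requirement.

We construct equilibria from promised continuation values, following Abreu, Pearce and Stacchetti \cite{aps}. In one construction the task of randomizing passes from one player to another, as in the cyclic equilibria of Flesch, Thuijsman and Vrieze \cite{ftv}.

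\section{Properties of the Game}\label{sec:prop}

\subsection{Utility functions and rents}

For $k=0,1,2,\dots$, let $\Delta_i(k)=u_i(W_i-kc)-u_i(-kc)$ be the utility gain from the object after $k$ fees. Define
\[
\lambda_i(k)=\frac{u_i(-kc)-u_i(-(k+1)c)}{\Delta_i(k+1)},\qquad
\mu_i(k)=\frac{u_i(W_i-kc)-u_i(W_i-(k+1)c)}{\Delta_i(k+1)}.
\]
These measure the cost of one more fee to a loser and to a winner. The number $\lambda_i(k)\in(0,1)$ is the chance of winning at which one more bid breaks even. The following is assumed throughout.

\begin{Assumption}\label{as:u}
$\bar\lambda:=\sup_{i,k}\lambda_i(k)<1$.
\end{Assumption}

If $u_i$ is convex, then $\lambda_i(k)\le c/W_i$. Convexity at large losses is therefore enough for Assumption~\ref{as:u}. If $u_i'>0$ and $-u_i''/u_i'\le K$ with $K>0$, then $u_i'(y)e^{Ky}$ is nondecreasing, so $\lambda_i(k)\le(1-e^{-Kc})/(1-e^{-KW_i})<1$. The utilities of \cite{k15} are
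\begin{equation}\label{eq:carl}
u_i(y)=\frac{1-e^{-\rho_iy}}{\rho_i},\qquad \rho_i\le0,
\end{equation}
where $\rho_i=0$ means $u_i(y)=y$. For them, $\lambda_i(k)=u_i(c)/u_i(W_i)$ and $\mu_i(k)=e^{-\rho_iW_i}\lambda_i(k)$, neither of which depends on $k$.

Let $k_i(h)$ be the number of bids that $i$ has made at history $h$, and let $V_i(h)$ be her expected payoff given $h$. Her \emph{rent} is
\[
x_i(h)=\frac{V_i(h)-u_i(-k_i(h)c)}{\Delta_i(k_i(h))}.
\]
She is indifferent between continuing and obtaining the object at price $s$, without further fees, with probability $x_i(h)$. Zero rent means that her expected utility is the utility of her current wealth. When the history is understood, $\lambda_i$ stands for $\lambda_i(k_i(h))$.

\subsection{Equilibrium analysis}

Call a strategy profile \emph{contested} if it satisfies the following two conditions.
\begin{itemize}
\item[(C1)] At no open history does exactly one bidder bid with probability one.
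\item[(C2)] There is $\varepsilon>0$ such that $Q_i(h)\le1-\varepsilon$ for every open $h$ and every eligible $i$.
\end{itemize}
Neither condition involves symmetry or stationarity.

\begin{Theorem}\label{th:main}
With or without re-entry, the following statements about a strategy profile are equivalent.
\begin{itemize}
\item[I.] It is a contested SPE.
\item[II.] It is an SPE in which every bidder has zero rent at every open history.
\item[III.] At every open history there is a set $S$ of at least two eligible bidders such that
\[
\Lambda_S:=\Bigl(\prod_{j\in S}\lambda_j\Bigr)^{1/(|S|-1)}
\]
satisfies $\Lambda_S<\lambda_i$ for $i\in S$ and $\Lambda_S\le\lambda_i$ for the other eligible $i$. Each $i\in S$ bids with probability $1-\Lambda_S/\lambda_i$, and nobody else bids.
\end{itemize}
Such a profile always exists: one can take $S$ to consist of two eligible bidders with the smallest $\lambda_i$.
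\end{Theorem}
\begin{proof}See Appendix.\end{proof}

The theorem has two consequences for uniqueness. The first needs no symmetry of strategies.

\begin{Corollary}\label{co:unique}
There is at most one contested SPE in which every eligible bidder always bids with positive probability. For identical bidders with utility \eqref{eq:carl}, it exists and is given by \eqref{eq:K}. In that case \eqref{eq:K} is the only SPE in which the bidding probabilities of eligible bidders all lie in an interval $[\varepsilon,1)$ with $\varepsilon>0$.
\end{Corollary}

The second needs no functional form. A profile is \emph{strongly symmetric} if, at each open history, all eligible bidders bid with the same probability.

\begin{Corollary}\label{co:sym}
Every strongly symmetric SPE is contested. If the bidders are identical, the following hold.
\begin{itemize}
\item[I.] Without re-entry there is exactly one strongly symmetric SPE. When $m$ bidders remain and each has paid $k$ fees, each bids with probability $1-\lambda(k)^{1/(m-1)}$.
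\item[II.] With re-entry and $n\ge3$, a strongly symmetric SPE exists if and only if $\lambda(k)$ is a constant $\lambda$. It is then unique, and everyone bids with probability $1-\lambda^{1/(n-1)}$.
\end{itemize}
\end{Corollary}

Specializing to \eqref{eq:carl} gives all three parts of Theorem~1 of \cite{k15}.

\begin{Remark}\label{re:sharp}
Neither (C1) nor (C2) can be dropped from Theorem~\ref{th:main}. Already for two identical risk neutral bidders with $c<W/2$, each condition alone is compatible with a positive rent.
\end{Remark}

\subsection{Revenue analysis}

The seller's revenue is the sum of the fees, plus $s$ if the object is sold.

\begin{Theorem}\label{th:rev}
Suppose every $u_i$ has the form \eqref{eq:carl}, with possibly different $\rho_i$ and $v_i$. Label the bidders so that $\lambda_1\le\dots\le\lambda_n$, and put
\[
\ell_i=\frac{\lambda_i}{1-\lambda_i},\qquad R^*=s+c+\frac{2c}{\ell_1+\ell_2}.
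\]
With or without re-entry, the following hold.
\begin{itemize}
\item[I.] In every Nash equilibrium the object is sold with probability one, and the expected revenue lies in $[s+c,R^*]$.
\item[II.] Every number in $[s+c,R^*]$ is the expected revenue of an SPE.
\item[III.] For identical bidders, $R^*=s+c\,u(v-s)/u(c)$, and every contested SPE attains it.
\end{itemize}
\end{Theorem}
\begin{proof}See Appendix.\end{proof}

The best revenue thus depends only on the two bidders with the lowest break-even probabilities. Part~III shows that the formula found in \cite{k13} for the symmetric equilibrium with re-entry holds without re-entry too, and that no Nash equilibrium earns more.

\subsection{With re-entry vs.\ without re-entry}

We return to general utilities. Let $\mathcal E\subseteq\mathbb R^n$ be the set of SPE rent vectors at the initial history. Up to a normalization that does not involve $c$, this is the set of SPE payoffs. Define
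\[
\delta=\sup_{i,k}\max\{\lambda_i(k),\mu_i(k)\},\qquad
g_i(k)=\frac{u_i(W_i-(k+1)c)-u_i(-kc)}{\Delta_i(k)}.
\]
Here $g_i(k)$ is the rent from winning with the next bid. Let
\[
D(t)=\Bigl\{x\in\mathbb R^n_+:\sum_ix_i\le t\Bigr\},\qquad D_0(t)=\{x\in D(t):\min_ix_i=0\},
\]
both empty when $t<0$.

\begin{Theorem}\label{th:all}
The equilibrium rents satisfy the following.
\begin{itemize}
\item[I.] Without re-entry, at every open history of every SPE, some eligible bidder has zero rent.
\item[II.] Without re-entry, $D_0(1-8n\delta)\subseteq\mathcal E\subseteq D_0(1)$.
\item[III.] With re-entry and $n\ge3$, $D(1-8n\delta)\subseteq\mathcal E\subseteq D(1)$.
\item[IV.] For $n=2$, $\mathcal E=\bigl([0,g_1(0)]\times\{0\}\bigr)\cup\bigl(\{0\}\times[0,g_2(0)]\bigr)$.
\end{itemize}
\end{Theorem}
\begin{proof}See Appendix.\end{proof}

Suppose $u_i'>0$ and $|u_i''/u_i'|\le K$ for all $i$. Then $u_i'$ varies by a factor of at most $e^{K(W_i+c)}$ on an interval of length $W_i+c$, so $\delta\le\max_i(c/W_i)e^{K(W_i+c)}$. As $c\to0$, the set $\mathcal E$ therefore converges in Hausdorff distance to $D(1)$ in case III and to $D_0(1)$ in case II.

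\begin{Remark}\label{re:rate}
The error term in II has the right order. For identical risk neutral bidders without re-entry, $\delta=c/W$, and every $x\in\mathcal E$ with $m\ge2$ positive coordinates satisfies $\sum_ix_i\le1-m\delta$.
\end{Remark}

Re-entry matters even for symmetric play. Call a profile \emph{anonymous} if $p_{\pi(i)}(\pi h)=p_i(h)$ for every permutation $\pi$ of the bidders, where $\pi h$ is the relabeled history. Bidders who have acted differently may then continue differently.

\begin{Theorem}\label{th:anon}
Let the bidders be identical with utility \eqref{eq:carl}, so that $\delta=e^{-\rho W}u(c)/u(W)$.
\begin{itemize}
\item[I.] Without re-entry, \eqref{eq:K} is the only anonymous SPE. Its expected fee revenue tends to $u(W)\ge W$ as $c\to0$.
\item[II.] With re-entry and $n\ge3$, there is more than one anonymous SPE. If $2^{n-1}\delta<1$, every $x\in[0,(1-2^{n-1}\delta)/n]$ is the common rent of an anonymous SPE. At the upper endpoint, the expected fee revenue is at most $2^{n-1}e^{-\rho W}c$.
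\end{itemize}
\end{Theorem}
\begin{proof}See Appendix.\end{proof}

This is consistent with \cite{k15}, whose proof uses strong symmetry. Re-entry lets the bidders reward one of their number for abstaining, and for fixed $n$ this selects a winner at a cost of order $c$.

\section{Conclusion}\label{sec:con}

Under Assumption~\ref{as:u}, the zero-rent conclusion of \cite{k15} needs neither identical bidders nor exponential utility. It holds in precisely the contested equilibria, which have a closed form. Outside this class the two scenarios differ. Forbidding re-entry always leaves some remaining bidder without rent. Allowing it, with three or more bidders, supports every division of the object whose shares sum to at most $1-8n\delta$. For CARL or risk neutral bidders the range of revenues is the same in both scenarios. If they are identical and at least three, however, only the ban on re-entry makes the anonymous equilibrium unique.

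We have not determined $\mathcal E$ exactly for $n\ge3$ at a fixed fee, nor the range of revenues for utilities outside \eqref{eq:carl}.

\appendix
\section*{Appendix}

\textit{Notation.} Let $\Pi_i(h)$ be the probability that $i$ eventually wins, given $h$. Let $h\emptyset$ be $h$ followed by an empty round. At a terminal history the winner's rent is $1$ and all other rents are $0$. An ineligible bidder has rent $0$. Like $\lambda_i$, the quantities $\mu_i$ and $g_i$ are evaluated at $k_i(h)$.

The utility level that corresponds to rent $x$ after $k$ fees corresponds, after $k+1$ fees, to rent
\[
T_i(x)=x+(1-x)\lambda_i+x\mu_i .
\]
The map $T_i$ is affine and increasing, with $T_i(0)=\lambda_i$ and $T_i(g_i)=1$. Since $0<g_i<1$, we have
\begin{equation}\label{eq:T}
x<T_i(x)\le x+\delta\quad(0\le x\le1),\qquad g_i\ge1-\delta .
\end{equation}
Let $B_i(h)$ be the expectation of $i$'s rent at the next history if she bids at $h$, and let $A_i(h)$ be the same expectation if she abstains. The \emph{one-round conditions} for an eligible bidder are
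\begin{equation}\label{eq:one}
\begin{aligned}
B_i(h)&\le T_i(x_i(h)),&&\text{with equality if }p_i(h)>0,\\
A_i(h)&\le x_i(h),&&\text{with equality if }p_i(h)<1.
\end{aligned}
\end{equation}

\begin{Lemma}\label{le:nec}
Let $i$ be eligible at an open history $h$. Suppose the profile is an SPE, or it is a Nash equilibrium that reaches $h$ with positive probability. Then \eqref{eq:one} holds at $h$, and
\begin{equation}\label{eq:basic}
0\le x_i\le g_i\Pi_i,\qquad Q_i\le T_i(x_i)\le\lambda_i+(1-\lambda_i)\Pi_i .
\end{equation}
\end{Lemma}

\begin{proof}
In both cases $i$'s strategy is optimal from $h$ on. Changing her action at $h$ alone gives \eqref{eq:one}. Abstaining forever gives $x_i\ge0$. Bidding at $h$ and never again gives $Q_i\le T_i(x_i)$. Winning requires another fee, so with $k=k_i(h)$,
\[
V_i\le\Pi_iu_i(W_i-(k+1)c)+(1-\Pi_i)u_i(-kc).
\]
This says $x_i\le g_i\Pi_i$. Applying $T_i$ gives the last inequality.
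\end{proof}

The horizon is infinite and there is no discounting, so the converse needs an argument.

\begin{Lemma}\label{le:ver}
Fix a profile, and assign a promise $z_i(h)\in[0,1]$ to every bidder at every history. Suppose that:
\begin{itemize}
\item[(a)] promises equal rents at terminal histories, and ineligible bidders are promised $0$;
\item[(b)] \eqref{eq:one} holds at every open history when rents are replaced by promises;
\item[(c)] for some $\varepsilon>0$, at all but finitely many open histories, $z_i(h)>0$ implies $p_i(h)\ge\varepsilon$.
\end{itemize}
Then the profile is an SPE, and its rents equal the promises.
\end{Lemma}

\begin{proof}
Fix a bidder and drop her index. We first show that for some $C\ge1$,
\begin{equation}\label{eq:growth}
u(W)-u(-kc)\le C\,[u(W)-u(W-kc)]\qquad\text{for all }k\ge1.
\end{equation}
By definition, $(1-\lambda(k))\Delta(k+1)=u(W-(k+1)c)-u(-kc)\le\Delta(k)$. With $r=\lceil W/c\rceil$ and $k\ge r$, this gives
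\[
(1-\bar\lambda)^r\Delta(k)\le\Delta(k-r)\le u(W)-u(W-kc).
\]
The left side of \eqref{eq:growth} equals $\Delta(k)+u(W)-u(W-kc)$, so \eqref{eq:growth} holds for $k\ge r$. Enlarging $C$ covers the finitely many smaller $k$.

Start from any open history $h_0$. Let $h_t$ be the history $t$ rounds later, frozen once it is terminal. Put $k_t=k(h_t)$ and
\[
Z_t=u(-k_tc)+z(h_t)\Delta(k_t).
\]
By (a) and (b), $Z_t$ is a supermartingale under every strategy of the bidder, and a martingale under the prescribed one. Let $N$ be her total number of bids and $U$ her payoff. Then $u(-Nc)\le Z_t\le u(W)$. Also $\liminf Z_t\ge U$, because $Z_t=U$ eventually if the auction ends and $U=u(-Nc)$ if it does not.

Take any strategy with $\E U>-\infty$. By \eqref{eq:growth}, $u(W)-u(-Nc)\le C[u(W)-U]$, so $u(-Nc)$ is integrable. Fatou's lemma gives $\E U\le Z_0$.

Now take the prescribed strategy, and consider plays that never end. If $N=\infty$, then $Z_t$ lies between $u(-k_tc)$ and $u(W-k_tc)$, both of which tend to $U$. If $N<\infty$, the conditional Borel--Cantelli lemma and (c) show that almost surely $z(h_t)=0$ eventually, so $Z_t=U$ eventually. Hence $Z_t\to U$ almost surely. Fatou's lemma applied to $u(W)-Z_t\ge0$ gives $\E U\ge Z_0$. The prescribed strategy is therefore optimal and yields $Z_0$.
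\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]\leavevmode
\step{I implies II.} Suppose $x_i(h_0)>0$ at an open history $h_0$. We drop the index $i$. Choose $a$ with $u(-k(h_0)c)<a<V(h_0)$. Any open history with $V(h)>a$ satisfies $u(W-k(h)c)>u(-k(h_0)c)$, so $k(h)<k(h_0)+W/c$. Let $k^*\ge k(h_0)$ be the largest value of $k(h)$ among these histories. Put
\[
b=u(-k^*c),\qquad \bar u=u(W-(k^*+1)c),\qquad M=\sup\{V(h):h\text{ open},\ k(h)=k^*\}.
\]
Then $b<a<M\le\bar u$. Every open history with $k(h)=k^*+1$ has $V(h)\le a$.

Consider an open $h$ with $k(h)=k^*$, $V(h)>(M+a)/2$ and $p(h)>0$. Bidding is optimal at $h$. It either wins at once or leads to an open history with $k^*+1$ fees. Hence $V(h)\le Q\bar u+(1-Q)a$, and so
\[
Q\ge\theta:=\frac{M-a}{2(\bar u-a)}>0.
\]
In particular, no rival bids surely. By (C1), neither does $i$, so abstaining is optimal too. The probability $d$ that exactly one rival bids satisfies
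\[
d\ge Q\sum_{j\ne i}p_j\ge Q(1-Q)\ge\theta\varepsilon,
\]
where the last step uses (C2). If $i$ abstains, she gets $b$ when exactly one rival bids, and at most $M$ otherwise. Thus $V(h)\le M-\theta\varepsilon(M-b)$.

Let $\eta=\min\{(M-a)/2,\ \theta\varepsilon(M-b)\}>0$, and let $H$ be the set of open histories with $k(h)=k^*$ and $V(h)>M-\eta$. This set is nonempty, and we have just shown that $i$ never bids in it. Start play at $h\in H$. If play stays in $H$ forever, or leaves $H$ because a rival wins, $i$ gets $b<M-\eta$. Otherwise play leaves $H$ at an open history with $k^*$ fees, where her value is at most $M-\eta$. Hence $V(h)\le M-\eta$, contradicting $h\in H$.

\step{II implies III.} With zero rents, $B_i=Q_i$. So \eqref{eq:one} says that $Q_i\le\lambda_i$ for every eligible $i$, with equality on $S=\{i:p_i>0\}$. If $|S|\le1$, some eligible bidder has $Q_i=1>\lambda_i$. Hence $|S|\ge2$. Since $Q_i>0$ for two different bidders, nobody bids surely.

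Put $\Lambda=\prod_j(1-p_j)>0$. For $i\in S$, the equation $Q_i=\lambda_i$ reads $1-p_i=\Lambda/\lambda_i$, and $p_i>0$ gives $\Lambda<\lambda_i$. Multiplying over $S$ gives $\Lambda=\Lambda_S$. For eligible $i\notin S$, we have $\Lambda_S=Q_i\le\lambda_i$.

\step{III implies I.} Under III, $Q_i=\lambda_i$ for $i\in S$, and $Q_i=\Lambda_S\le\lambda_i$ for the other eligible bidders. Lemma~\ref{le:ver}, with zero promises at all open histories, shows that the profile is an SPE. Nobody bids surely and $Q_i\le\bar\lambda<1$, so it is contested.

Finally, if $S=\{i,j\}$ consists of two eligible bidders with the smallest thresholds, then $\Lambda_S=\lambda_i\lambda_j$ is below every eligible bidder's threshold. This proves existence.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries \ref{co:unique} and \ref{co:sym}}]
Full participation forces $S$ to be the set of all eligible bidders, which determines the profile. If their thresholds have a common value $\lambda$, then $\Lambda_S=\lambda^{|S|/(|S|-1)}<\lambda$. This choice of $S$ is then allowed, and it gives the probability $1-\lambda^{1/(|S|-1)}$. A profile whose probabilities lie in $[\varepsilon,1)$ is contested. This proves Corollary~\ref{co:unique}.

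A strongly symmetric SPE satisfies (C1). In each round, at least two eligible bidders have the same chance of winning, so $\Pi_i\le1/2$ at every open history. By \eqref{eq:basic}, $Q_i\le(1+\bar\lambda)/2$, which is (C2).

By Theorem~\ref{th:main}, such an SPE exists exactly when the eligible bidders have equal thresholds at every open history, and it is then unique. For identical bidders without re-entry, the thresholds are equal because all eligible bidders have paid the same fees. With re-entry and $n\ge3$, consider the history in which bidders 1 and 2 alone have bid in each of $k$ rounds. Equality of thresholds there means $\lambda(k)=\lambda(0)$. Conversely, a constant $\lambda(k)$ gives equal thresholds everywhere.
\end{proof}

The next lemma supplies the equilibria needed for Theorems~\ref{th:rev} and~\ref{th:all}. Let $z\in\mathbb R^n_+$ have $m$ positive coordinates. Call $z$ \emph{admissible} at an open history if all bidders with $z_i>0$ are eligible, some eligible bidder has $z_j=0$, and one of the following holds:
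\begin{itemize}
\item $m=0$;
\item $m=1$, and the positive coordinate satisfies $z_i\le g_i$;
\item $m\ge2$, $\delta\le1/24$, and $\sum_iz_i\le1-5m\delta$.
\end{itemize}

\begin{Lemma}\label{le:con}
In either scenario, every vector that is admissible at the initial history belongs to $\mathcal E$.
\end{Lemma}

\begin{proof}
We define play and promises recursively. Given an admissible promise $z$, the rules below specify the current probabilities and the promises at the next open history. \emph{Any bidder not mentioned abstains, and any promise not mentioned is zero.} Ties are broken by index. We check \eqref{eq:one} and the admissibility of the new promises.

\step{Rule 0 ($m=0$).} Two eligible bidders with the smallest thresholds play as in Theorem~\ref{th:main}. Conditions \eqref{eq:one} were checked there.

\step{Rule 1 ($m=1$, $z_i>0$).} Let $j$ be the eligible rival of $i$ with the smallest threshold. Bidder $i$ abstains with probability $\lambda_j$, and $j$ abstains with probability $T_i(z_i)\le1$. After an empty round, $i$ is promised $z_i/T_i(z_i)$.

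Then $B_i=T_i(z_i)$ and $A_i=z_i$. Also $B_j=\lambda_j$ and $A_j=0$. Any other eligible $l$ has $B_l=\lambda_jT_i(z_i)\le\lambda_l$ and $A_l=0$. The map $y\mapsto y/T_i(y)$ is increasing and fixes $g_i$, so the new promise is admissible.

\step{Rule 2 ($m\ge2$).} Let $P=\{i:z_i>0\}$, and pick an eligible $j\notin P$. We choose below a partition of $P$ into nonempty sets $P_1,P_2$ and a number $q\in(0,1)$. All members of $P$ bid surely, and $j$ abstains with probability $q$.
\begin{itemize}
\item If the set of those who bid is $P$, each $i\in P_1$ is promised $T_i(z_i)/q$.
\item If it is $P\cup\{j\}$, each $i\in P_2$ is promised $T_i(z_i)/(1-q)$, and $j$ is promised $\lambda_j$.
\end{itemize}
For $i\in P$ we get $B_i=T_i(z_i)$ and $A_i=0$. For $j$ we get $B_j=\lambda_j$ and $A_j=0$. For the others, $B_l=A_l=0$. So \eqref{eq:one} holds. Everyone with a positive new promise has just bid and is eligible. An eligible bidder with promise zero is found in $P_2$ in the first case and in $P_1$ in the second. It remains to bound the new promises.

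For $m\ge3$, take $|P_1|=\lceil m/2\rceil$ and
\[
q=\frac{\sum_{i\in P_1}T_i(z_i)}{\sum_{i\in P}T_i(z_i)}.
\]
Each new vector has between $2$ and $\lfloor m/2\rfloor+1$ positive coordinates. By \eqref{eq:T}, its sum is at most
\[
\sum_{i\in P}T_i(z_i)+\delta\le1-(4m-1)\delta .
\]
It is admissible because $4m-1\ge5(\lfloor m/2\rfloor+1)$ for $m\ge3$.

For $m=2$, write $P=\{a,b\}$ with $z_a\ge z_b$. Take $P_1=\{a\}$, $P_2=\{b\}$ and $q=T_a(z_a)/(1-\delta)>0$. Since $z_a+z_b\le1-10\delta$,
\[
1-q=\frac{1-\delta-T_a(z_a)}{1-\delta}\ge z_b+8\delta>0 .
\]
In the first case $a$ is promised $1-\delta$, which is admissible by \eqref{eq:T}. In the second case, note that $z_b+8\delta\le\frac12+3\delta\le\frac58$. Bidder $b$'s new promise is therefore at most
\[
\frac{z_b+\delta}{z_b+8\delta}=1-\frac{7\delta}{z_b+8\delta}\le1-11\delta .
\]
Together with $\lambda_j\le\delta$, the sum is at most $1-10\delta$, as required.

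Under all three rules, a bidder with a positive promise bids with probability at least $1-\bar\lambda$. Lemma~\ref{le:ver} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Remark \ref{re:sharp}}]
Rule~1, started from any $z_1\in(0,g_1]$, gives a positive rent and has no sure bidder, so it satisfies (C1).

For (C2), note that here $T(x)=x+\lambda$ with $\lambda=c/W<1/2$. Promise $\lambda$ to one bidder, who bids surely, and $0$ to the other, who abstains with probability $2\lambda$. If both bid, they exchange roles. After an empty round, use Rule~0. The first bidder has $B=2\lambda=T(\lambda)$ and $A=0$. The second has $B=\lambda$ and $A=0$. By Lemma~\ref{le:ver} this is an SPE with a positive rent, and $Q_i\le2\lambda<1$ throughout.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:rev}}]\leavevmode
\step{Proof of I.} Here $\mu_i\ge\lambda_i$, so $T_i(x)\ge x+\lambda_i$ for $x\ge0$. By Lemma~\ref{le:nec}, at each open history on the equilibrium path, the expected next rent of $i$ is at least $x_i(h)+\lambda_ip_i(h)$. Sum over the first $t$ rounds from the initial history $h_0$, and use $\E x_i(h_t)\le\E\Pi_i(h_t)=\Pi_i(h_0)$. Letting $t\to\infty$ gives
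\begin{equation}\label{eq:acc}
x_i(h_0)+\lambda_i\E N_i\le\Pi_i(h_0).
\end{equation}
In particular, the number of bids is almost surely finite.

Suppose the object stays unsold with positive probability. There are countably many histories, so after some open history $h$ on the path, all rounds are empty with positive probability. Along $h,h\emptyset,h\emptyset\emptyset,\dots$, the conditional probability that nobody ever bids again tends to one. For an eligible $i$ this gives $Q_i\to1$ and $\Pi_i\to0$, contradicting \eqref{eq:basic}. So the object is sold almost surely.

Let $L_i=\E N_i-\Pi_i(h_0)\ge0$ be the expected number of losing bids of $i$, and let $L=\sum_iL_i$. The expected revenue is $s+c(1+L)$. By \eqref{eq:acc}, $\ell_iL_i\le\Pi_i(h_0)$. Each losing bid of bidder 1 is matched by a losing bid of a rival in the same round, so $L_1\le L/2$. Since $\ell_1\le\ell_2\le\dots\le\ell_n$,
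\[
1\ge\sum_i\ell_iL_i\ge\ell_1L_1+\ell_2(L-L_1)\ge\frac{\ell_1+\ell_2}{2}\,L .
\]
This is the upper bound, and $L\ge0$ is the lower bound.

\step{Proof of II.} For $y\in[0,g_1]$, take the SPE of Lemma~\ref{le:con} with initial promise $(y,0,\dots,0)$. Let $L(y)$ be its expected number of losing bids. Only bidders 1 and 2 bid on the path.

For $y=0$ they abstain with probabilities $\lambda_2$ and $\lambda_1$ in every round. The expected number of rounds in which both bid is
\[
\frac{(1-\lambda_1)(1-\lambda_2)}{\lambda_1(1-\lambda_2)+\lambda_2(1-\lambda_1)}=\frac1{\ell_1+\ell_2},
\]
so $L(0)=2/(\ell_1+\ell_2)$. For $y=g_1$, bidder 2 never bids on the path, so $L(g_1)=0$. In general, with $y_0=y$ and $y_{t+1}=y_t/T_1(y_t)$,
\[
L(y)=(2+L(0))\sum_{t\ge0}\Bigl(\prod_{r<t}\lambda_2T_1(y_r)\Bigr)(1-\lambda_2)\bigl(1-T_1(y_t)\bigr).
\]
The $t$-th term is continuous in $y$ and is at most $\lambda_2^t$. Hence $L$ is continuous and takes every value in $[0,L(0)]$.

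\step{Proof of III.} For identical bidders, $1+1/\ell=1/\lambda$, which gives the formula for $R^*$. In a contested SPE, every bid wins with conditional probability $\lambda$. Therefore $1=\sum_i\Pi_i(h_0)=\lambda\sum_i\E N_i$, and the revenue is $s+c/\lambda$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:all}}]\leavevmode
\step{Proof of I.} We begin with a claim. \emph{Suppose the set $P$ of bidders with positive rent at an open history $h$ has at least two members. Then after finitely many empty rounds, possibly none, there is a history $h'$ at which all members of $P$ bid surely and $x_i(h')\ge x_i(h)$ for all $i\in P$.}

Without re-entry, a bidder who abstains stays eligible only if the round is empty. Thus $A_i(h)=Q_i(h)x_i(h\emptyset)$. If some $i\in P$ has $p_i(h)<1$, then
\begin{equation}\label{eq:empty}
0<x_i(h)=Q_i(h)\,x_i(h\emptyset).
\end{equation}
This forces $Q_i(h)>0$, so nobody bids surely at $h$. Hence \eqref{eq:empty} holds for every member of $P$, and their rents do not fall at $h\emptyset$. We can repeat the argument there.

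If this goes on forever, then for each $i\in P$ the product of the $Q_i$ along the empty rounds is at least $x_i(h)>0$. So $Q_i\to1$, and \eqref{eq:basic} gives $\Pi_i\to1$. This cannot hold for two different bidders, which proves the claim.

Now suppose that all eligible bidders have positive rent at $h$. Take $h'$ from the claim, and let $h''$ be the history that follows when they all bid. At $h''$ the same bidders are eligible, each has paid one more fee, and $V_i(h'')=V_i(h')\ge V_i(h)$. Their rents are therefore positive again. Iterating $r$ times gives, with $k=k_i(h)$,
\[
u_i(-kc)<V_i(h)\le u_i(W_i-(k+r)c).
\]
This is false once $rc\ge W_i$.

\step{Proof of II and IV.} In either scenario, \eqref{eq:basic} gives $x_i\ge0$ and $\sum_ix_i\le\sum_i\Pi_i\le1$. Together with Part~I, this yields the outer inclusion in II.

Let $x\in D_0(1-8n\delta)$. If $x$ has at most one positive coordinate, it is admissible by \eqref{eq:T}. Otherwise $n\ge3$ and $8n\delta<1$, so $\delta<1/24$ and $x$ is again admissible. Lemma~\ref{le:con} gives $x\in\mathcal E$.

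For $n=2$, Part~I and the bound $x_i\le g_i$ give one inclusion in IV, and Lemma~\ref{le:con} gives the other.

\step{Proof of III.} The outer inclusion was shown above. The argument for II applies in both scenarios, so we need only treat $x\in D(1-8n\delta)$ with all coordinates positive. Put $a=T_1(x_1)+T_2(x_2)$.

In the first round, bidders 1 and 2 bid surely, bidder 3 abstains with probability $T_1(x_1)/a$, and the rest abstain. The next promise is
\[
\begin{cases}
(a,\,0,\,x_3,\,x_4,\dots,x_n)&\text{if the set of those who bid is }\{1,2\},\\
(0,\,a,\,T_3(x_3),\,x_4,\dots,x_n)&\text{if it is }\{1,2,3\},
\end{cases}
\]
and zero at the other open histories. Bidders 1 and 2 have $B_i=T_i(x_i)$ and $A_i=0$. Bidder 3 has $B_3=T_3(x_3)$ and $A_3=x_3$. The rest have $A_l=x_l$ and $B_l=0$. So \eqref{eq:one} holds.

Each displayed vector has $n-1$ positive coordinates and sum at most $1-8n\delta+3\delta\le1-5(n-1)\delta$. With re-entry all bidders are eligible, so both vectors are admissible. Continue by Rules 0--2 and apply Lemma~\ref{le:ver}.
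\end{proof}

\begin{proof}[\textbf{Proof of Remark \ref{re:rate}}]
Here $T_i(x)=x+\delta$. Apply the claim in the proof of Theorem~\ref{th:all} to the initial history. At the resulting $h'$ all members of $P$ bid surely, so $B_i(h')$ is the unconditional expectation of $i$'s next rent. Rents sum to at most one at every history. Hence
\[
\sum_{i\in P}(x_i+\delta)\le\sum_{i\in P}T_i(x_i(h'))=\sum_{i\in P}B_i(h')\le1.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:anon}}]
The quantities $\lambda$, $g$ and $T$ are now the same for all bidders and histories.

\step{Proof of I.} Without re-entry, exchanging two eligible bidders leaves the history unchanged. An anonymous profile is thus strongly symmetric, and Corollary~\ref{co:sym} applies. The profile \eqref{eq:K} is anonymous. By Theorem~\ref{th:rev} its fee revenue is $c\,u(W)/u(c)$, which tends to $u(W)$ because $u'(0)=1$. Convexity gives $u(W)\ge W$.

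\step{Proof of II.} In Theorem~\ref{th:main} we may take $S$ to be the set of all bidders. We may also take it to be the set of those who have bid in every nonempty round. For $n\ge3$ these are two different anonymous SPE, both with rent zero.

Now fix $0<x\le(1-2^{n-1}\delta)/n$. Writing $q=1-p$, consider the equation
\begin{equation}\label{eq:p}
T(x)-x=q^{n-1}(1-x)-(n-1)qp^{n-2}x .
\end{equation}
The left side lies in $(0,\delta]$. The right side is $2^{1-n}(1-nx)\ge\delta$ at $p=1/2$ and is $0$ at $p=1$. So \eqref{eq:p} has a solution $p\in[1/2,1)$. Put
\[
y=x\bigl(1+(n-1)(q/p)^{n-2}\bigr),\qquad\text{so that}\qquad y\le nx\le1-\delta\le g .
\]

\emph{Phase 1.} Everyone is promised $x$ and bids with probability $p$. If exactly one bidder abstains, Phase~2 begins, with promise $y$ for her and $0$ for the others. After any other nonterminal round, Phase~1 is repeated. Then
\begin{align*}
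B_i&=q^{n-1}+\bigl(1-q^{n-1}-(n-1)qp^{n-2}\bigr)x=T(x),\\
A_i&=p^{n-1}y+\bigl(1-p^{n-1}-(n-1)pq^{n-2}\bigr)x=x,
\end{align*}
by \eqref{eq:p} and the definition of $y$.

\emph{Phase 2.} Suppose bidder $i$ is promised $z\in(0,g]$. Each rival abstains with probability $r=T(z)^{1/(n-1)}$. Bidder $i$ abstains with probability $\lambda/r^{n-2}$, which is at most $\lambda^{1/(n-1)}$ because $T(z)\ge\lambda$. After an empty round her promise becomes $z/T(z)\in(0,g]$. After two or more bids, all promises become zero and \eqref{eq:K} is played from then on. Thus $B_i=T(z)$ and $A_i=z$, while each rival $j$ has $B_j=\lambda$ and $A_j=0$.

The profile is anonymous, and by Lemma~\ref{le:ver} it is an SPE with common rent $x$. Summing \eqref{eq:acc} over the bidders gives $\lambda\sum_i\E N_i\le1-nx$. At the upper endpoint, the expected fee revenue is therefore at most $2^{n-1}c\,\delta/\lambda=2^{n-1}e^{-\rho W}c$.
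\end{proof}

\end{document}
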